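\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pphy}{\mathcal{P}^{\mathrm{phy}}}
\newcommand{\Phgh}{\mathcal{P}^{\mathrm{hgh}}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}

\title{\LARGE \bf Singularity-Free Guiding Vector Fields: \\ Global Convergence from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametrized planar path, even one that crosses itself, can be followed with a guiding vector field that treats the path parameter as a third coordinate. Yao, Garcia de Marina and Cao showed that this field has no singular points and that its projected integral curves converge globally to the path. In this paper, we give a short, self-contained proof of their theorem for every $C^2$ parametrization on $\R$ and all positive gains. The usual Lyapunov function decreases at a rate that is a sum of two squares. The first makes the error decay exponentially. The second confines the path parameter between two increasing linear functions of time, which excludes singular points and finite escape times at once. The proof needs no dichotomy lemma, no orthogonality or eigenvalue argument, and no bound on the derivatives of the path.
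\end{abstract}

\section{Introduction}
In vector field guided path following, a robot steers along a field whose integral curves approach a given curve and then move along it \cite{kapitanyuk,yaocao}. A planar field cannot do this from every initial position if the curve is closed or crosses itself. Yao, Garcia de Marina and Cao \cite{source} avoided this obstruction by adding the path parameter as a virtual coordinate. Their main result \cite[Theorem 2]{source} states that the resulting 3D field never vanishes, and that the planar part of each integral curve converges to the path. The construction was extended to higher dimensions in \cite{tro} and to robot teams in \cite{team}.

The proof in \cite{source} has three parts. An orthogonality argument excludes singular points. A dichotomy lemma, quoted under two standing assumptions, says that each integral curve approaches either the lifted path or the singular set. A lemma on extended dynamics then transfers the convergence to the plane. Most of the work lies in the dichotomy, because the lifted path is never compact. Its detailed proof for unbounded paths \cite[Section 3.2]{yaocao} uses an extensibility lemma, the absolute continuity of the Lebesgue integral and a Barbalat-type contradiction. It also assumes a bounded propagation term, which here means a bounded path derivative.

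The shortest later argument that we know is the proof sketch of Gonz\'alez-Calvin, Garc\'ia-P\'erez and Jim\'enez \cite[Proposition 1]{bezier}. It keeps the orthogonality argument, and obtains exponential decay from the smallest eigenvalue of a state-dependent Gram matrix. That eigenvalue is treated as a constant, and the existence of solutions for all time is not discussed. A very short analysis also appears in \cite{formations}, but for a different field, designed so that the path parameter drops out of the error dynamics.

\textbf{Our contributions}: We prove the theorem of \cite{source}, for every $C^2$ parametrization on $\R$ and all positive gains, from one scalar identity. The proof includes existence for all positive time and gives an exponential rate that does not depend on the path. Its only outside ingredient is the basic existence and continuation theorem for differential equations.

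The Lyapunov function and its derivative are not new \cite{yaocao,bezier}, and the error dynamics are written out in \cite{team}. That gradient feedback on a path parameter adds a negative square to a Lyapunov derivative is familiar from maneuvering control \cite{skjetne}. Bounding a displacement by the dissipated energy is the idea behind \cite[Lemma 1]{yaocao}. Our simplification is to apply this idea \emph{to the virtual coordinate alone}. One estimate then replaces both the singularity argument and the extensibility lemma, and the hypothesis of the latter is no longer needed.

Section \ref{sec2} explains what a complete proof has to supply, and Section \ref{sec3} fixes the setting. The whole proof is in Sections \ref{sec4a} and \ref{sec4b}. Sections \ref{sec4c} and \ref{sec5} give two further uses of the identity, on which the proof does not depend, and Section \ref{sec6} concludes.

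\section{Motivation}\label{sec2}
Given $C^2$ functions $\phi_1,\phi_2$ of $p=(x,y,w)\in\R^3$ and gains $k_1,k_2>0$, the guiding vector field is \cite{yaocao}
\begin{equation}\label{eq:gvf}
\chi=\nabla\phi_1\times\nabla\phi_2-\sum_{i=1}^2 k_i\phi_i\nabla\phi_i .
\end{equation}
Let $\kmin$ and $\kmax$ be the smaller and the larger gain, and let
\begin{equation}\label{eq:V}
V=\tfrac12\left(k_1\phi_1^2+k_2\phi_2^2\right).
\end{equation}
The two terms of \eqref{eq:gvf} are orthogonal, so $\dot V=-\norm{\nabla V}^2$ along $\dot p=\chi(p)$. The usual approach is to check that the cross product never vanishes and then to bound $\norm{\nabla V}^2$ from below by a multiple of $V$.

These two steps do not give a statement about $t\to\infty$. For example, take
\[
\phi_1=(1+w^2)(x-w),\qquad \phi_2=y,
\]
which describe a straight line. The cross product has third entry $1+w^2$, so there are no singular points. Moreover,
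\[
\dot V\le-(\partial_xV)^2-(\partial_yV)^2\le-2\kmin V .
\]
Yet $p(t)=(\tan t,0,\tan t)$ is a solution, and it ceases to exist at $t=\pi/2$.

A complete proof must therefore show that solutions cannot escape, as well as that they cannot stop. For the field of \cite{source}, we will see that both facts follow from a single estimate on $w$.

\section{Problem Formulation}\label{sec3}
Let $f=(f_1,f_2)^\top:\R\to\R^2$ be of class $C^2$. The physical path and the lifted path are
\[
\Pphy=f(\R),\qquad \Phgh=\{(f(w),w):w\in\R\}.
\]
We do not require $f$ to be injective, or $f'$ to be bounded or nonzero. Write $q=(x,y)^\top$, $p=(q,w)$ and $K=\operatorname{diag}(k_1,k_2)$. The surface functions of \cite{source} are the entries of
\begin{equation}\label{eq:phi}
\phi=(\phi_1,\phi_2)^\top=q-f(w).
\end{equation}
Their gradients are $(1,0,-f_1')^\top$ and $(0,1,-f_2')^\top$, with cross product $(f_1',f_2',1)^\top$. Thus $\dot p=\chi(p)$ reads
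\begin{equation}\label{eq:ode}
\dot q=f'(w)-K\phi,\qquad \dot w=1+f'(w)^\top K\phi .
\end{equation}

The projected solution in \cite{source} starts at $(q(0),0)$ and has velocity $(\dot q,0)$. It therefore equals $(q(t),0)$, and \cite[Theorem 2]{source} is precisely the following task.

\begin{problem}\label{prob}
Show that $\chi(p)\ne0$ for all $p\in\R^3$, and that $\dist(q(t),\Pphy)\to0$ as $t\to\infty$ along every solution of \eqref{eq:ode}.
\end{problem}

We use one textbook fact \cite[Chapter II]{hartman}. For a $C^1$ vector field on $\R^n$, each initial point has a unique maximal forward solution, defined on an interval $[0,T)$. If $T<\infty$, then this solution is unbounded.

\section{Global Convergence to the Desired Path}\label{sec4}
We first derive the identity, then solve Problem \ref{prob}, and finally apply the identity to a unicycle robot.

\subsection{The Identity}\label{sec4a}
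\begin{lemma}[Two Squares]\label{lem}
Along every solution of \eqref{eq:ode}, the function $V=\frac12\phi^\top K\phi$ satisfies
\begin{equation}\label{eq:key}
-\dot V=\norm{K\phi}^2+(\dot w-1)^2 .
\end{equation}
\end{lemma}
\begin{proof}
By the first equation in \eqref{eq:ode},
\[
\dot\phi=\dot q-\dot w f'(w)=-K\phi-(\dot w-1)f'(w).
\]
Take the inner product with $K\phi$, and use the second equation in the form $f'(w)^\top K\phi=\dot w-1$.
\end{proof}

\subsection{Singularity Elimination and Convergence}\label{sec4b}
Each square in \eqref{eq:key} is now used once.

\begin{theorem}\label{thm}
Let $f:\R\to\R^2$ be $C^2$ and let $k_1,k_2>0$. Then the field given by \eqref{eq:gvf} and \eqref{eq:phi} has no singular points. Every solution of \eqref{eq:ode} exists for all $t\ge0$, has $w(t)\to\infty$, and satisfies
\begin{equation}\label{eq:rate}
\begin{split}
\dist(q(t),\Pphy)&\le\norm{\phi(t)}\\
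&\le\sqrt{\kmax/\kmin}\,\norm{\phi(0)}\,e^{-\kmin t}.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Consider a maximal solution on $[0,T)$. The first square in \eqref{eq:key} gives $-\dot V\ge\norm{K\phi}^2\ge2\kmin V$, so $V(t)\le V(0)e^{-2\kmin t}$. This yields \eqref{eq:rate} on $[0,T)$, since $f(w)\in\Pphy$ and $\kmin\norm{\phi}^2\le2V\le\kmax\norm{\phi}^2$.

The second square gives $2|\dot w-1|\le1+(\dot w-1)^2\le1-\dot V$. Integrating and using $V\ge0$, we obtain
\begin{equation}\label{eq:cone}
|w(t)-w(0)-t|\le\tfrac12\bigl(t+V(0)\bigr).
\end{equation}
If $T$ were finite, then $w$ would be bounded, and so would $q=f(w)+\phi$. Hence $T=\infty$. Now \eqref{eq:cone} forces $w(t)\to\infty$. In particular, no solution is constant; that is, $\chi$ has no singular points.
\end{proof}

\begin{remark}[Standing Assumptions]
Neither standing assumption of \cite{source} was used, and both hold automatically for this field. The first keeps singular points away from $\Phgh$, and there are none. The second asks that $p$ approach $\Phgh$ when $\phi$ or the converging term $-\sum_ik_i\phi_i\nabla\phi_i$ tends to zero. This holds because $\dist(p,\Phgh)\le\norm{\phi}$ and the first two entries of the converging term form the vector $-K\phi$.
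\end{remark}

\begin{remark}[Comparison]
The sketch in \cite{bezier} needs orthogonality for the singular points, and a determinant and an eigenvalue bound for the decay. To be complete, it also needs uniformity of that bound in $w$ and an extensibility argument. Above, the decay is read off \eqref{eq:key}, and \eqref{eq:cone} does everything else. No estimate involves $f'$. Hence paths such as the parabola $f(w)=(w,w^2)^\top$, which violates the hypothesis of \cite[Lemma 1]{yaocao}, need no separate treatment.
\end{remark}

\begin{remark}[Higher Dimensions]
The proof applies word for word to the system \eqref{eq:ode} with a $C^2$ path $f:\R\to\R^n$ and a symmetric positive definite $K$, where $\kmin$ and $\kmax$ are its extreme eigenvalues.
\end{remark}

\subsection{Application to a Unicycle Robot}\label{sec4c}
Consider the model $\dot q=v_u(\cos\theta,\sin\theta)^\top$, $\dot\theta=\omega_u$. Let $\chi^q=(\chi_1,\chi_2)^\top$. Where $\chi^q\neq0$, let $\theta_d$ be its polar angle, chosen continuously in time, and put $\beta=\theta-\theta_d$. With constants $s,k_\theta>0$ and $\lambda=s/\norm{\chi}$, the control law of \cite[Theorem 3]{source} can be written as
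\begin{equation}\label{eq:law}
\dot w=\lambda\chi_3,\quad v_u=\lambda\norm{\chi^q},\quad \omega_u=\dot\theta_d-k_\theta\sin\beta .
\end{equation}
That theorem assumes $\chi^q\ne0$ on all of $\R^3$. However, $\chi^q$ vanishes on the curve $q=f(w)+K^{-1}f'(w)$ (see also \cite{speed}). We therefore impose the condition only along the trajectory, and we do not claim that every trajectory meets it.

\begin{theorem}\label{thm:uni}
Let $f$ and the gains be as in Theorem \ref{thm}. Suppose that a solution of the unicycle model under \eqref{eq:law} is defined for all $t\ge0$, that $\chi^q\ne0$ along it, and that $|\beta(0)|<\pi$. Then $\beta(t)\to0$ and $\dist(q(t),\Pphy)\to0$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Since $\dot\beta=-k_\theta\sin\beta$, we have $|\beta|<\pi$ and $\tan(\beta/2)=\tan(\beta(0)/2)e^{-k_\theta t}$. Thus $\beta\to0$, and the velocity error $d=\dot q-\lambda\chi^q$ is integrable on $[0,\infty)$, because
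\[
\norm{d}=2v_u|\sin(\beta/2)|\le2s|\tan(\beta/2)|.
\]
The computation in Lemma \ref{lem} now gives
\begin{equation}\label{eq:pert}
\dot V=-\lambda\left(\norm{K\phi}^2+(\chi_3-1)^2\right)+d^\top K\phi .
\end{equation}
As $\norm{K\phi}\le\sqrt{2\kmax V}\le\kmax+V$, the derivative of $\ln(\kmax+V)$ is at most $\norm{d}$. So $V$ is bounded and $d^\top K\phi$ is integrable. Integrating \eqref{eq:pert} then shows that $\lambda\norm{K\phi}^2$ and $\lambda(\chi_3-1)^2$ are integrable and that $V$ has a limit.

Suppose that this limit is positive. Since $\norm{K\phi}^2\ge2\kmin V$, the function $\lambda$ is then integrable, and so is
\[
|\dot w|=\lambda|\chi_3|\le\tfrac12\lambda\left(3+(\chi_3-1)^2\right).
\]
Hence $w$ and $q=f(w)+\phi$ are bounded. But then $\lambda=s/\norm{\chi}$ is bounded below by a positive constant, which contradicts its integrability. Therefore $V\to0$, and $\dist(q,\Pphy)\le\norm{\phi}\to0$.
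\end{proof}

\section{Discussion: Is the Virtual Coordinate a Clock?}\label{sec5}
It is argued in \cite[Section VI]{source} that $w$ differs from the time variable of trajectory tracking because it reacts to the robot. For the undisturbed integral curves \eqref{eq:ode}, the identity \eqref{eq:key} bounds the total size of this reaction.

\begin{prop}[Asymptotic Phase]
Under the hypotheses of Theorem \ref{thm}, every solution of \eqref{eq:ode} satisfies
\[
\int_0^\infty|\dot w-1|\,\mathrm{d}t\le\sqrt{\frac{V(0)}{2\kmin}} .
\]
In particular, $w(t)-t$ has a finite limit.
\end{prop}
\begin{proof}
By \eqref{eq:key}, the derivative of $e^{2\kmin t}V$ is at most $-e^{2\kmin t}(\dot w-1)^2$. Hence
\[
\int_0^\infty e^{2\kmin t}(\dot w-1)^2\,\mathrm{d}t\le V(0).
\]
The claim follows from the Cauchy--Schwarz inequality and $\int_0^\infty e^{-2\kmin t}\,\mathrm{d}t=1/(2\kmin)$.
\end{proof}

For equal gains $k_1=k_2=k$, the bound is $\norm{\phi(0)}/2$, whatever the path and the gain. It is attained by $f(w)=(w,0)^\top$ with $y(0)=0$, for which $\dot\phi_1=-2k\phi_1$ and $\dot w-1=k\phi_1$. Thus $w$ behaves asymptotically like a clock, with a finite offset that the feedback selects during the transient.

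\section{Conclusion and Future Work}\label{sec6}
For every $C^2$ path parametrized on $\R$ and all positive gains, the identity \eqref{eq:key} shows that the lifted guiding vector field has no singular points, that its integral curves exist for all positive time, and that their planar parts converge exponentially to the path. The same identity handles the unicycle controller, provided that the initial heading is not opposite to the planar part of the field and the control law stays well defined for all time. Determining which initial states have the latter property is left for future work.

\begin{thebibliography}{10}
\bibitem{kapitanyuk}
Y.~A. Kapitanyuk, A.~V. Proskurnikov, and M.~Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~4, pp.~1372--1385, 2018.

\bibitem{yaocao}
W.~Yao and M.~Cao, ``Path following control in 3D using a vector field,'' \emph{Automatica}, vol.~117, 2020. Numbering follows arXiv:1911.02304.

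\bibitem{source}
W.~Yao, H.~Garcia de Marina, and M.~Cao, ``Vector field guided path following control: Singularity elimination and global convergence,'' arXiv:2003.10012, 2020.

\bibitem{tro}
W.~Yao, H.~Garcia de Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, 2021. arXiv:2012.01826.

\bibitem{team}
W.~Yao, H.~Garcia de Marina, Z.~Sun, and M.~Cao, ``Distributed coordinated path following using guiding vector fields,'' arXiv:2103.12372, 2021.

\bibitem{bezier}
A.~Gonz\'alez-Calvin, L.~Garc\'ia-P\'erez, and J.~F. Jim\'enez, ``Singularity-free guiding vector field over B\'ezier's curves applied to rovers path planning and path following,'' arXiv:2412.13033, 2024.

\bibitem{formations}
N.~Ryzhov Rando, J.~Hinojosa Hidalgo, J.~Bautista Villar, and H.~Garc\'ia de Marina, ``Path following for formations: Guiding vector fields in relative coordinates,'' arXiv:2612.40231.

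\bibitem{skjetne}
R.~Skjetne, A.~R. Teel, and P.~V. Kokotovi\'c, ``Stabilization of sets parametrized by a single variable: Application to ship maneuvering,'' in \emph{Proc. Int. Symp. Mathematical Theory of Networks and Systems}, 2002.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. Philadelphia: SIAM, 2002.

\bibitem{speed}
Z.~Xiao, S.~Luo, Y.~Lu, M.~Xiao, W.~Yao, B.~Lin, X.~Cheng, and Y.~Wang, ``Decoupling physical speed from path parameterization in singularity-free guiding vector fields,'' arXiv:2609.19726, 2026.
\end{thebibliography}

\end{document}
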